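\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Matching Moments: A Short Proof of the MLE Formulas\\
for Multiple Class Monotone Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several normal populations share a covariance matrix and are observed
with a monotone missing pattern, the maximum likelihood estimators (MLEs)
satisfy an explicit recursion. This is the main theorem behind the EPEM
algorithm of Nguyen et al. We give a short, self-contained proof. The
log-likelihood is unchanged when each nested subsample is replaced by a normal
law with its mean and the pooled covariance. After this replacement, the
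inequality $\log t\le t-1$ maximizes the likelihood in all parameters at once
and shows that the maximizer is unique. The proof needs no matrix derivative,
change of parameters, least squares argument or determinant inequality.
\end{abstract}

\section{Introduction}
Monotone missing data arise whenever measurements are taken in stages and a
unit that leaves never returns. In a clinical trial with three visits, for
example, all patients are seen at the first visit, some of them at the second,
and some of those at the third. If the patients belong to several classes,
linear discriminant analysis requires the class means and a common covariance
matrix to be estimated from such data.

Nguyen, Nguyen, Nguyen, Nguyen and Wade \cite[Theorem 3.2]{epem} gave
recursive formulas for the MLEs in this model. Their proof factors the
likelihood, passes to regression parameters, and optimizes in turn over the
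means, the slopes and the residual covariances. The shortest earlier proof
known to us has the same stages, but delegates the optimization to the theory
of multivariate linear regression. In this paper, we remove these stages. A
normal log-density is a quadratic polynomial, so it cannot distinguish a sample
from a normal law with the same first two moments. Once the sample is replaced
by that law, the task is to fit a normal law to a normal law, and the best fit
is the law itself.

The paper makes two contributions: (1) We prove the theorem for any number of
classes and blocks, including global maximality and uniqueness, from one moment
identity and one scalar inequality; (2) We make explicit a rank condition that
is tacit in \cite{epem}, and check that it excludes no case in which the
formulas are defined and an MLE exists.

Section \ref{sec:related} reviews earlier proofs and the origins of the ideas
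used here. Section \ref{sec:method} states the results, and Section
\ref{sec:discussion} compares the argument with the regression proof. The
complete proof of the theorem is Appendix \ref{app:main}.

\section{Related Works}\label{sec:related}
Earlier derivations fall into three groups. The first rests on Anderson's
factorization of the likelihood into conditional densities \cite{anderson},
each of which is treated as a normal linear regression. Accounts and extensions
are given by Little and Rubin \cite[Chapter 7]{little}, Andersson and Perlman
\cite{ap}, Fujisawa \cite{fujisawa}, and Gramacy et al.\
\cite[Section 2]{gramacy}. The second group solves the likelihood equations by
matrix differentiation, as in Jinadasa and Tracy \cite{jt}. The proof in
\cite{epem} combines these two methods. The third group reparametrizes by a
Cholesky factor, as in Liu \cite{liu}. Anderson and Olkin \cite{ao} survey ways
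of carrying out the maximization over a covariance matrix. Raats et al.\
\cite{raats} treat maximum likelihood for multivariate regression with monotone
missing responses, which contains the present model when the regressors are
class indicators.

The ingredients of our proof are classical. We keep Anderson's factorization.
Exchanging a distribution for the normal law with the same moments, and then
applying Gibbs' inequality, is the standard proof that the normal law maximizes
entropy \cite[Theorem 8.6.5]{ct}; Thomas \cite{thomas} uses a conditional
version. Related information arguments appear for complete normal data in
covariance selection \cite{dempster,sk}. For multinomial monotone data, it is
familiar that the MLE is a product of empirical conditional distributions
\cite[Chapter 13]{little}, and the exchange lets us argue in the same way for
normal data. Our contribution is the combination of these ideas into a proof of
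the theorem, which we have not seen elsewhere. The estimators are not new.

\section{Methodology}\label{sec:method}
This section fixes the notation, which mostly follows \cite{epem}, and states
the results.

\subsection{Data Partition}
There are $G$ classes of independent units. A unit of class $g$ has law
$N_p(\mu^{(g)},\Sigma)$, where $\Sigma$ is positive definite, and we write
$\theta=(\mu^{(1)},\dots,\mu^{(G)},\Sigma)$. The $p$ variables form $k$
consecutive blocks of sizes $p_1,\dots,p_k$. Block $i$ of unit $j$ in class $g$
is observed exactly when $j\le n_i^{(g)}$, where
\[
n_1^{(g)}\ge n_2^{(g)}\ge\dots\ge n_k^{(g)}\ge1 .
\]
For $j\le n_i^{(g)}$, let $z_{ij}^{(g)}$ be the column vector of the first $i$
blocks of that unit. With a prime denoting transposition, put
\[
N_i=\sum_{g=1}^G n_i^{(g)},\qquad
\bar x_i^{(g)}=\frac1{n_i^{(g)}}\sum_{j=1}^{n_i^{(g)}}z_{ij}^{(g)},\qquad
W_i=\sum_{g=1}^G\sum_{j=1}^{n_i^{(g)}}
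\bigl(z_{ij}^{(g)}-\bar x_i^{(g)}\bigr)\bigl(z_{ij}^{(g)}-\bar x_i^{(g)}\bigr)'.
\]
For $i\ge2$, separate the first $i-1$ blocks from block $i$:
\[
\bar x_i^{(g)}=
\begin{pmatrix}[\bar x_i^{(g)}]_1\\ {[\bar x_i^{(g)}]_2}\end{pmatrix},
\qquad
W_i=\begin{pmatrix}[W_i]_{11}&[W_i]_{12}\\ {[W_i]_{21}}&[W_i]_{22}\end{pmatrix}.
\]
The formulas of \cite{epem} presuppose that each $[W_i]_{11}$ is invertible. We
assume the same and define
\[
P_i=[W_i]_{21}[W_i]_{11}^{-1},\qquad
Q_i=\frac1{N_i}\bigl([W_i]_{22}-P_i[W_i]_{12}\bigr).
\]

\subsection{Maximum Likelihood Estimators}
Let $\mu_i^{(g)}$ and $\Sigma_i$ be the mean and covariance matrix of the first
$i$ blocks under $\theta$, and let $f_i^{(g)}$ be the density of
$N(\mu_i^{(g)},\Sigma_i)$. Each unit contributes the density of its observed
blocks, so, with $n_{k+1}^{(g)}=0$, the log-likelihood is
\[
\ell(\theta)=\sum_{g=1}^G\sum_{i=1}^k\
\sum_{n_{i+1}^{(g)}<j\le n_i^{(g)}}\log f_i^{(g)}\bigl(z_{ij}^{(g)}\bigr).
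\]

\begin{theorem}\label{thm:main}
If $W_k$ is nonsingular, then $\ell$ has exactly one global maximizer. It is
given by $\widehat\mu^{(g)}=\widehat\mu_k^{(g)}$ and
$\widehat\Sigma=\widehat\Sigma_k$, where
\begin{equation}\label{eq:start}
\widehat\mu_1^{(g)}=\bar x_1^{(g)},\qquad \widehat\Sigma_1=W_1/N_1,
\end{equation}
and, for $i=2,\dots,k$,
\begin{equation}\label{eq:rec}
\widehat\mu_i^{(g)}=
\begin{pmatrix}
\widehat\mu_{i-1}^{(g)}\\[2pt]
{[\bar x_i^{(g)}]_2}-P_i\bigl([\bar x_i^{(g)}]_1-\widehat\mu_{i-1}^{(g)}\bigr)
\end{pmatrix},
\qquad
\widehat\Sigma_i=
\begin{pmatrix}
\widehat\Sigma_{i-1}&\widehat\Sigma_{i-1}P_i'\\[2pt]
P_i\widehat\Sigma_{i-1}&Q_i+P_i\widehat\Sigma_{i-1}P_i'
\end{pmatrix}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}. Equations \eqref{eq:start} and
\eqref{eq:rec} are those of \cite[Theorem 3.2]{epem}, written one class at a
time. The case $G=2$ is the two-class result \cite[Theorem 3.1]{epem}.

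The condition on $W_k$ is not stated in \cite{epem}, but it cannot be dropped:

\begin{proposition}\label{prop:singular}
If $W_k$ is singular, and the matrices $[W_i]_{11}$ are invertible as assumed
above, then $\ell$ is unbounded above and no MLE exists.
\end{proposition}

This is proved in Appendix \ref{app:singular}. The proof of the theorem does
not depend on it.

\section{Discussion}\label{sec:discussion}
The natural benchmark is Anderson's factorization followed by multivariate
regression on the earlier blocks and the class indicators. That proof is brief
when the regression MLE is quoted, but the quoted result then contains all of
the maximization. Table \ref{tab:compare} compares the two arguments when both
are written in full.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.22\textwidth}p{0.38\textwidth}p{0.29\textwidth}}
\toprule
\textbf{Task}&\textbf{Regression proof}&\textbf{Appendix \ref{app:main}}\\
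\midrule
Rewrite the factors
& Compute the conditional densities for every $\theta$, and change to
  intercepts, slopes and residual covariances
& Match the moments of a quadratic polynomial\\[3pt]
Optimize the intercepts and slopes
& Solve a multivariate least squares problem
& $\log t\le t-1$\\[3pt]
Optimize the covariances
& Maximize $-N\log\det H-\tr(H^{-1}D)$ over positive definite $H$
& No further step\\[3pt]
Obtain the recursion
& Invert the change of parameters
& Compute one conditional law and take moments\\[3pt]
Prove uniqueness
& Use both equality cases and the injectivity of the change of parameters
& $\log t=t-1$ only at $t=1$\\
\bottomrule
\end{tabular}
\caption{The work that remains after the likelihood has been factored.}
\label{tab:compare}
\end{table}

The regression proof can avoid the matrix maximization by treating one variable
at a time, or by using a Cholesky factor. It then still needs the change of
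parameters and least squares, and it must also reassemble the scalar solutions
into the block matrices $P_i$ and $Q_i$.

Our proof never computes the coefficients or the normalizing constant of a
conditional density under a general $\theta$. It uses only that this density
integrates to one and that its logarithm is quadratic, with second-degree part
common to all classes. The MLE for complete data is not assumed either: it is
obtained as the case $k=1$.

\section{Conclusion}
We have proved the MLE formulas for multiple class monotone missing data by
matching moments and applying one scalar inequality. The proof also explains
the recursion. The fitted law of each block, given the earlier blocks, is
copied from the normal law that has the class mean and pooled covariance of the
units on which that block was observed.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Every $W_i$ is nonsingular. Indeed, if $W_ia=0$, then $a'z_{ij}^{(g)}$ is
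constant within each class, so $a$ padded with zeros lies in the kernel of
$W_k$. We may therefore define
\[
q_i^{(g)}=\text{the density of }N\bigl(\bar x_i^{(g)},\,W_i/N_i\bigr),
\]
and we write $E_i^{(g)}$ for expectation under this density. Split a vector of
$i$ blocks as $z=(u,y)$, where $y$ is block $i$. For $i=1$, the vector $u$ is
empty and conditioning on it has no effect.

\medskip\noindent
\textbf{(a) To replace the data by normal laws:}
With $f_0^{(g)}=1$, put
\[
h_i^{(g)}(z)=\log f_i^{(g)}(y\mid u)=\log f_i^{(g)}(u,y)-\log f_{i-1}^{(g)}(u).
\]
This is a quadratic polynomial whose second-degree part depends on $\Sigma$ but
not on $g$. For fixed $i$, we can thus expand it as
\[
h_i^{(g)}(z)=c_g+b_g'\bigl(z-\bar x_i^{(g)}\bigr)
+\bigl(z-\bar x_i^{(g)}\bigr)'A\bigl(z-\bar x_i^{(g)}\bigr).
\]
The linear term averages to zero both over the sample and under $q_i^{(g)}$, so
\[
\sum_g\sum_{j\le n_i^{(g)}}h_i^{(g)}\bigl(z_{ij}^{(g)}\bigr)
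=\sum_g n_i^{(g)}c_g+\tr(AW_i)
=\sum_g n_i^{(g)}E_i^{(g)}h_i^{(g)} .
\]
Now sum over $i$. On the left, the terms of each unit telescope to the
log-density of its observed blocks. Hence
\begin{equation}\label{eq:swap}
\ell(\theta)=\sum_{i=1}^k\sum_{g=1}^G n_i^{(g)}\,
E_i^{(g)}\log f_i^{(g)}(y\mid u).
\end{equation}

\medskip\noindent
\textbf{(b) To bound each term:}
Drop the indices $i$ and $g$, and let $q(u)$ be the marginal density of $u$
under $q$. Since $\log t\le t-1$,
\[
E\log\frac{f(y\mid u)}{q(y\mid u)}
\le E\,\frac{f(y\mid u)}{q(y\mid u)}-1
=\iint q(u)f(y\mid u)\,dy\,du-1=0 .
\]
The densities are positive and continuous, so equality holds only if the ratio
is identically $1$. By \eqref{eq:swap}, $\ell(\theta)$ is therefore at most the
finite constant $\sum_{i,g}n_i^{(g)}E_i^{(g)}\log q_i^{(g)}(y\mid u)$, with
equality if and only if
\begin{equation}\label{eq:match}
f_i^{(g)}(y\mid u)=q_i^{(g)}(y\mid u)\qquad\text{for all }i,\ g,\ u,\ y.
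\end{equation}
A density is the product of its successive conditional densities, so at most
one $\theta$ satisfies \eqref{eq:match}.

\medskip\noindent
\textbf{(c) To attain the bound:}
For $i\ge2$, the definitions of $P_i$ and $Q_i$ say that, under $q_i^{(g)}$,
\[
\Cov(y-P_iu,\,u)=0,\qquad \Cov(y-P_iu,\,y)=Q_i .
\]
Thus $y-P_iu$ has covariance $Q_i$ and, by joint normality, is independent of
$u$. In other words, $q_i^{(g)}(y\mid u)$ is the conditional density of
\begin{equation}\label{eq:generate}
y=[\bar x_i^{(g)}]_2+P_i\bigl(u-[\bar x_i^{(g)}]_1\bigr)+\varepsilon_i,
\qquad \varepsilon_i\sim N(0,Q_i)\text{ independent of }u .
\end{equation}
For each $g$, draw the first block from $q_1^{(g)}$, and then generate blocks
$2,\dots,k$ in turn by \eqref{eq:generate}. The resulting vector has the
successive conditional densities $q_i^{(g)}(y\mid u)$. It is normal, being an
affine function of independent normal vectors, and its covariance is positive
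definite because it has a density. Its first block has the moments
\eqref{eq:start}, and taking means and covariances in \eqref{eq:generate} gives
exactly \eqref{eq:rec}. Its law is therefore
$N_p(\widehat\mu^{(g)},\widehat\Sigma)$, with the same $\widehat\Sigma$ for
every class. So $(\widehat\mu^{(1)},\dots,\widehat\mu^{(G)},\widehat\Sigma)$
belongs to the parameter space and satisfies \eqref{eq:match}. By (b), it is
the unique global maximizer. \hfill$\square$

\section{Proof of Proposition \ref{prop:singular}}\label{app:singular}
Choose a unit vector $a$ with $W_ka=0$. Its last block is nonzero: this is
clear if $k=1$, and otherwise it follows from the invertibility of
$[W_k]_{11}$. For $0<t<1$, take
\[
\mu^{(g)}=\bar x_k^{(g)},\qquad \Sigma=I-(1-t)aa' .
\]
Then $\det\Sigma=t$, and $\Sigma$ acts as the identity on vectors orthogonal to
$a$. These include every $z_{kj}^{(g)}-\bar x_k^{(g)}$, because $a'W_ka=0$.
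Each of the $N_k\ge1$ complete units therefore contributes $-\frac12\log t$ to
$\ell$, plus a term that does not depend on $t$.

For $i<k$, let $a_i$ consist of the first $i$ blocks of $a$, so that
$\|a_i\|<1$. As $t\to0$, the matrix $\Sigma_i$ tends to the positive definite
matrix $I-a_ia_i'$, so the contribution of each incomplete unit has a finite
limit. Hence $\ell\to+\infty$. \hfill$\square$

\end{document}
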